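# A Fully Polynomial Approximation Scheme for Exponential Assertion-Violation Bounds in Finitely Branching Affine Programs of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing exponential upper bounds on the probability that an affine probabilistic program violates an assertion. Let $\beta$ be the infimum of the bounds certified by pre fixed-points with affine exponents. Wang, Sun, Fu, Chatterjee and Goharshady (PLDI 2021) approximate $\beta$ by an algorithm that may need exponential time. Their polynomial-time alternative has no guarantee relative to $\beta$.

For programs of size $L$ with finitely supported sampling, we certify the bound $\beta^{1-\epsilon}\le\beta+\epsilon$ in time $(1/\epsilon)^{O(w)}L^{O(1)}$. The *width* $w$ is at most the number of branches of a probabilistic choice, and the number of variables is unrestricted. The certificate is rational, exactly valid, and comes from one linear program. For arbitrary width, we certify $\beta^{\Omega(1/w^2)}$ in polynomial time. We also prove lower bounds that apply to every sound analyzer. Under the Exponential Time Hypothesis, the exponent $O(w)$ is optimal for the guarantee $\beta^{1-\epsilon}$. Unless $\mathrm P=\mathrm{NP}$, this guarantee cannot be met in time polynomial in $L$ and $\log(1/\epsilon)$, even at width two.

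## 1 Introduction

***Probabilistic Programs.*** A probabilistic program is an imperative program that can also flip coins and sample random values. Its assertions are often allowed to fail, provided that they fail rarely. Verification then consists in bounding the probability of failure. Martingale methods for this task go back to [2, 3].

***Exponential Bounds.*** Wang et al. [1] bound this probability by a pre fixed-point of the form $\exp(\mathbf a_\ell\cdot\mathbf v+b_\ell)$, where $\ell$ is the location and $\mathbf v$ is the valuation. Their completeness theorem [1, Section 5.2] states that, for affine programs, the algorithm ExpLinSyn finds such a function whose bound is within $\epsilon$ of the optimum $\beta$. ExpLinSyn enumerates the vertices of the guards, of which there can be exponentially many. A second algorithm, based on Hoeffding's lemma, runs in polynomial time but is incomplete. They list this trade-off among the limitations of their approach.

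***Our Contributions.*** We determine how much of the trade-off is necessary. Consider affine programs of size $L$ and width $w$ with finitely supported sampling. Programs whose probabilistic choices are binary have $w\le2$.

- In Section 5, we certify the bound $\beta^{1-\epsilon}$ in time $(1/\epsilon)^{O(w)}L^{O(1)}$. For bounded width, this gives the completeness theorem of [1] in time polynomial in $L$ and $1/\epsilon$. Unlike an additive guarantee, it stays informative when $\beta$ is tiny.
- In the same section, we certify $\beta^{\Omega(1/w^2)}$ in time $L^{O(1)}$, with no restriction on $w$.
- In Section 6, we show that, under standard complexity assumptions, these guarantees cannot be improved in three natural ways. The dependence on $\epsilon$ cannot be polylogarithmic, the exponent $O(w)$ cannot be sublinear, and $\Omega(1/w^2)$ cannot be replaced by a constant.

***Novelty.*** Replacing exponential constraints by linear ones is a known technique [5]. The difficulty here is that an arbitrarily small violation of a constraint can destroy soundness, while an arbitrarily small tightening can destroy feasibility. We prove that every pointwise constraint is either satisfied trivially or admits a margin $2^{-\mathrm{poly}(L)}$. We then build inner polyhedral approximations whose size is only logarithmic in the inverse margin. No strict feasibility assumption is needed.

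***Limitations.*** (a) As in [1], optimality refers to templates with affine exponents and a given invariant. (b) For uniform or normal sampling, we compete only with templates whose coefficients on those samples are at most $2^B$, in time polynomial in $B$. (c) We treat upper bounds only. (d) The results are theoretical, and we report no implementation.

## 2 Preliminaries

***Probabilistic Transition Systems.*** We use the model of [1, 2]. A PTS has finitely many locations and real-valued program variables, and starts in a state $(\ell_{\rm init},\mathbf v_{\rm init})$. Two other locations are absorbing: $\ell_{\rm t}$ for termination and $\ell_{\rm f}$ for assertion violation.

A transition $\tau$ has a source $\ell$, a guard, and forks $\langle\ell_j,p_j,\mathit{upd}_j\rangle$ with $p_j>0$ and $\sum_jp_j=1$. The guards at each non-absorbing location partition the valuations. A step chooses fork $j$ of the enabled transition with probability $p_j$, draws a vector $\mathbf r$ of independent sampling variables, and moves to $(\ell_j,\mathit{upd}_j(\mathbf v,\mathbf r))$. We write $\mathrm{vpf}$ for the probability of reaching $\ell_{\rm f}$. An invariant $I$ assigns to each location a set containing its reachable valuations.

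***Affine Inputs.*** Guards and invariants are conjunctions of strict or non-strict affine inequalities, and $\mathit{upd}_j(\mathbf v,\mathbf r)=\mathbf Q_j\mathbf v+\mathbf R_j\mathbf r+\mathbf e_j$. All data are rational and $L$ is their total bit size. Running times are in the Turing model.

***Sampling Variables.*** Let $\Lambda_r(\gamma)=\ln\mathbb E[e^{\gamma r}]$. We allow two kinds of sampling variable.

- A *finite* variable is given by a table of rational values and probabilities.
- A *regular* variable is non-constant, has a rational mean given in the input, and satisfies $\mathbb E[\exp(2^{-L}|r|)]\le2$. Moreover, $\Lambda_r$ is finite everywhere and can be evaluated within $2^{-n}$ in time polynomial in $L$, $n$ and the size of its argument.

Uniform and normal distributions with rational parameters are regular.

***Templates.*** A template is a function $\theta(\ell,\mathbf v)=\exp(\mathbf a_\ell\cdot\mathbf v+b_\ell)$ with real coefficients, where $\mathbf a_{\ell_{\rm f}}=\mathbf 0$ and $b_{\ell_{\rm f}}=0$, except that $\theta(\ell_{\rm t},\cdot)=0$. Let $\Psi_\tau$ be the intersection of the guard of $\tau$ with the invariant at its source $\ell$. The template is *valid* if, for every $\tau$,
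$$\forall\mathbf v\in\Psi_\tau.\quad \sum_jp_j\,\mathbb E\big[\theta(\ell_j,\mathit{upd}_j(\mathbf v,\mathbf r))\big]\le\theta(\ell,\mathbf v).\tag{1}$$
Along a run, a valid template is a non-negative supermartingale that equals $1$ at $\ell_{\rm f}$. Hence, as in [1, Section 4],
$$\mathrm{vpf}\le\mathrm{val}(\theta):=\theta(\ell_{\rm init},\mathbf v_{\rm init}).$$
Let $\beta$ be the infimum of $\mathrm{val}(\theta)$ over valid templates. Zero coefficients give a valid template, so $\beta\le1$.

Let $\gamma_{j,r}$ be the coefficient of $r$ in $\mathbf a_{\ell_j}\cdot\mathbf R_j\mathbf r$. For $B\in\mathbb N$, let $\beta_B$ be the infimum over valid templates with $|\gamma_{j,r}|\le2^B$ for all *regular* $r$. If all sampling variables are finite, then $\beta_0=\beta$.

***Width.*** Discard the forks of a transition that lead to $\ell_{\rm t}$, and group the others into *classes*. The forks leading to $\ell_{\rm f}$ form one class. Any other two forks share a class when they have the same destination and the same matrix $\mathbf Q_j$. The *width* is the least $w\ge1$ such that every transition has at most $w$ classes. We put $k=\max(w,2)$.

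***Polyhedra.*** We use Farkas' Lemma, polynomial-time linear programming, and the following fact.

**Theorem 2.1** ([4, Theorem 10.2]). *Suppose a non-empty polyhedron in $\mathbb R^n$ is defined by finitely many rational inequalities, each of size at most $s$. Then it equals $\mathrm{conv}(V)+\mathrm{cone}(D)$ for finite sets $V,D$ of rational vectors, each of size at most $4n^2s$.*

The size bound does not depend on the number of inequalities.

## 3 Illustration and Motivating Examples

### 3.1 A Walk in a Box

Consider a loop with guard $0\le x_1,\dots,x_n\le T$ that changes a random coordinate by $\pm1$. The guard has $2^n$ vertices, and ExpLinSyn writes one constraint for each. The program has width one, so our algorithm takes time polynomial in $L$ and $1/\epsilon$.

### 3.2 A Rare Failure

Consider a program that fails with probability $p<1$ and otherwise terminates. Here $\beta=p$. The Hoeffding algorithm of [1, Section 5.1] chooses values $-s\le0$, $f\ge0$ and $-t$ at $\ell_{\rm init}$, $\ell_{\rm f}$ and $\ell_{\rm t}$. It returns $\exp(-8ds/\Delta^2)$, where $d>0$ is at most the expected decrease and $\Delta$ is at least the range of one step. Since $d\le t-s$ and $\Delta\ge t$, this is at least $e^{-2}$, however small $p$ is. That algorithm therefore does not achieve $\beta^\alpha$ for any fixed $\alpha>0$, even at width one.

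### 3.3 A Nearly Symmetric Walk

A walk that moves up with probability $p=\frac12-2^{-n}$ and down otherwise gives the constraint
$$pe^{a}+(1-p)e^{-a}\le1.$$
The left side is always at least $2\sqrt{p(1-p)}\ge1-4^{1-n}$. Tightening the constraint by any tolerance above $4^{1-n}$ leaves no solution. On the other hand, if $a$ is a solution then so is $(1-\epsilon)a$. This suggests measuring the error by scaling towards the origin, and using an approximation that becomes finer near the origin.

## 4 A Polyhedral Approach to Exponential Templates

### 4.1 Exponential Systems

An *exponential system* in unknowns $z\in\mathbb R^N$ has a linear objective $\langle c,z\rangle$ and constraints of two types:
$$\forall\mathbf v\in\Psi.\quad\sum_{j=1}^mp_j\exp\big(y_j(z,\mathbf v)\big)\le1,\qquad y_j(z,\mathbf v)=\langle A_j\mathbf v+f_j,z\rangle,\tag{E}$$
$$\Lambda_r(\gamma(z))\le u(z).\tag{N}$$
In (E), $\Psi$ is a non-empty closed polyhedron, $1\le m\le k$, $p_j>0$ and $\sum_jp_j\le1$. In (N), $r$ is regular and $\gamma,u$ are linear forms. The feasible set $F$ is convex and contains $0$.

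**Proposition 1.** *One can construct in polynomial time a rational exponential system whose feasible set projects exactly onto the valid templates. Its objective is $\ln\mathrm{val}(\theta)$, and the forms $\gamma$ in its (N)-constraints are among the $\gamma_{j,r}$.*

*Proof.* Discard the transitions with empty $\Psi_\tau$, which can be detected by linear programming, and those with no class. By continuity, each remaining $\Psi_\tau$ can be replaced by its closure, obtained by making all inequalities non-strict.

Let a class $C$ have total probability $p_C$, destination $\ell_C$ and matrix $\mathbf Q_C$, with $\mathbf Q_C=0$ if $\ell_C=\ell_{\rm f}$. Introduce unknowns $u_C$ and $u_{j,r}$, and require
$$\forall\mathbf v\in\Psi_\tau.\quad\sum_Cp_C\exp\big(\mathbf a_{\ell_C}\cdot\mathbf Q_C\mathbf v-\mathbf a_\ell\cdot\mathbf v+b_{\ell_C}-b_\ell+u_C\big)\le1,$$
$$e^{u_C}\ge\sum_{j\in C}\frac{p_j}{p_C}\exp\Big(\mathbf a_{\ell_C}\cdot\mathbf e_j+\sum_ru_{j,r}\Big),\qquad u_{j,r}\ge\Lambda_r(\gamma_{j,r}).$$
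By independence of the samples, these constraints imply (1). Conversely, if (1) holds, they are satisfied by taking equalities in the second line.

The first constraint has type (E), and the last has type (N) when $r$ is regular. All others have the form $e^u\ge\sum_{i=1}^n\pi_ie^{x_i}$, with a positive probability vector $\pi$ and linear forms $x_i$. Put $s_i=\pi_1+\dots+\pi_i$ and $u_n=u$, and add unknowns $u_1,\dots,u_{n-1}$. Replace the constraint by
$$\frac{s_{i-1}}{s_i}e^{u_{i-1}-u_i}+\frac{\pi_i}{s_i}e^{x_i-u_i}\le1\qquad(1\le i\le n),$$
omitting the first term for $i=1$. These inequalities say that $s_ie^{u_i}\ge s_{i-1}e^{u_{i-1}}+\pi_ie^{x_i}$, so they are solvable exactly when the original constraint holds. They have type (E), with $\Psi$ a point. ∎

### 4.2 A Margin Theorem

***Atoms.*** For each (E)-constraint, write $\Psi=\mathrm{conv}(V)+\mathrm{cone}(D)$ as in Theorem 2.1. As in [1, Proposition 1], the constraint holds if and only if it holds at each $\mathbf v\in V$ and
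$$\langle A_j\mathbf d,z\rangle\le0\quad\text{for all }j\text{ and all }\mathbf d\in D.\tag{2}$$
Indeed, a violation of (2) makes one term unbounded on $\Psi$, and the converse follows from convexity and monotonicity. We use this decomposition only in proofs. The algorithm never computes it.

An *atom* is either an (E)-constraint evaluated at some $\mathbf v\in V$, or an (N)-constraint. Each atom $a$ can be written as
$$E_a(z):=\mu_a\,\mathbb E\big[\exp\langle\xi_a,z\rangle\big]\le1$$
for a random vector $\xi_a$. In the first case $\mu_a=\sum_jp_j$, and $\xi_a=A_j\mathbf v+f_j$ with probability $p_j/\mu_a$. In the second case $\mu_a=1$ and $\langle\xi_a,z\rangle=\gamma(z)r-u(z)$.

There may be exponentially many atoms, but each has a short description. Specifically, there is a fixed polynomial $h=h(L)\ge N$ with the following properties.

- The objective $c$, the vectors $A_j\mathbf d$, the forms $\gamma$, and all $\mu_a$ and $\mathbb E\xi_a$ have size at most $h$.
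- The linear span of the support of $\xi_a$ is generated by rational vectors of size at most $h$.
- $\mathbb E[\exp(2^{-h}\|\xi_a\|_1)]\le2$.

For (E)-atoms, these follow from Theorem 2.1. For (N)-atoms, they follow from regularity, the span being generated by the coefficient vectors of $\gamma$ and $u$.

Call an atom *rigid* if $\langle\xi_a,z\rangle=0$ almost surely for every $z\in F$.

**Theorem 4.1** (Proof in Appendix A.1). *There is a rational $\rho_0=2^{-\mathrm{poly}(L)}$, computable from $L$ alone, with the following property. If $F$ contains a point with negative objective, then it contains a point $z^\circ$ such that $\|z^\circ\|_\infty\le1$, $\langle c,z^\circ\rangle\le0$, and $E_a(z^\circ)\le1-\rho_0$ for every non-rigid atom $a$.*

*Proof Sketch.* An atom that is tight on all of $F$ forces linear equations. Subject to these, a direction that decreases all other atoms tight at $0$ is a solution of a linear system. Theorem 2.1 gives such a direction of polynomial size, and a short step along it gives the margin. ∎

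### 4.3 Inner Approximations

Fix the weights $p_1,\dots,p_m$ of an (E)-constraint, and let
$$K_\rho=\Big\{y\in\mathbb R^m:\sum_jp_je^{y_j}\le1-\rho\Big\}.$$
We describe these sets dually, through the Gibbs variational principle. For $q\in\mathbb R^m_{\ge0}$, with $0\ln0=0$, define
$$\phi_j(x)=x\ln\frac{x}{p_j}-x+p_j,\qquad H(q)=1-\sum_jp_j+\sum_j\phi_j(q_j).$$
The function $\phi_j$ decreases strictly from $p_j$ to $0$ on $[0,p_j]$, and then increases strictly. In particular $H\ge0$. For a probability vector $q$, we have $H(q)=\sum_jq_j\ln(q_j/p_j)$.

***Nets.*** Let $\alpha,\rho\in(0,1)$ be rational. A finite set $\mathcal N\subseteq\mathbb Q_{\ge0}^m$ is an *$(\alpha,\rho)$-net* if every probability vector $q$ is a convex combination of points $q'\in\mathcal N$ that satisfy
$$\alpha\big(H(q')-\rho/2\big)\le H(q).$$
A net remains a net when $\alpha$ is decreased. For each $q'\in\mathcal N$, compute a rational $\tilde H(q')\in[H(q')-\rho,\,H(q')-\rho/2]$. Set
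$$t_{q'}=\alpha\max(0,\tilde H(q')),\qquad P=\{y:\langle q',y\rangle\le t_{q'}\text{ for all }q'\in\mathcal N\}.$$

**Lemma 1.** *The polyhedron $P$ is downward closed, and $\{0\}\cup\alpha K_\rho\subseteq P\subseteq K_0$.*

*Proof.* Since $q'\ge0$ and $t_{q'}\ge0$, the set $P$ is downward closed and contains $0$. For $x\ge0$ and real $s$, Young's inequality gives $xs\le p_je^s+\phi_j(x)-p_j$. Summing over $j$ shows that $\langle q',y\rangle\le H(q')-\rho$ for $y\in K_\rho$. Hence $\alpha K_\rho\subseteq P$.

Now let $y\in P$. Put $Z=\sum_jp_je^{y_j}$ and $q_j=p_je^{y_j}/Z$, so that $\langle q,y\rangle=H(q)+\ln Z$. The vector $q$ is a convex combination of net points with $t_{q'}\le H(q)$. Therefore $\langle q,y\rangle\le H(q)$, which gives $Z\le1$. ∎

**Theorem 4.2** (Proof in Appendix A.2). *Let $s$ be the bit size of $(p_1,\dots,p_m,\rho)$.*

1. *If $1/\delta\ge2$ is an integer, a $(1-\delta,\rho)$-net can be computed in time $(1/\delta)^{O(m)}s^{O(1)}$.*
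2. *A $(1/(30m^2),\rho)$-net can be computed in time $s^{O(1)}$.*

*Proof Sketch.* We treat each dyadic value $S$ of $H(q)$ separately. For the first net, we round each coordinate to a grid on which $\phi_j$ changes in steps of order $\delta S/m$. For the second, we enclose $\{H\le S\}$ in one simplex. ∎

The (N)-constraints have a two-dimensional counterpart.

**Lemma 2** (Proof in Appendix A.3). *Let $r$ be regular, and let $\alpha,\rho\in(0,1)$ and $G\ge1$ be rational. In time polynomial in $L$, $1/(1-\alpha)$ and the size of $(\alpha,\rho,G)$, one can compute rational generators of a polyhedron $P_r\subseteq\{(\gamma,u):\Lambda_r(\gamma)\le u\}$ with the following property. It contains $0$, and it contains $\alpha(\gamma,u)$ whenever $|\gamma|\le G$ and $\Lambda_r(\gamma)\le u-\rho$.*

## 5 An Algorithmic Approach via Linear Programming

***The ExpNetSyn Algorithm.*** The algorithm has two modes. The *fine* mode takes an accuracy $\epsilon$, where $1/\epsilon\ge2$ is an integer, and sets $\delta=\epsilon/2$ and $\alpha=1-\delta$. The *coarse* mode sets $\delta=1/2$ and $\alpha=1/(30k^2)$. Both set $\rho=\delta\rho_0$ and $G=2^{B+h}$, and proceed in four steps.

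***Step 1 (Collecting constraints).*** Construct the exponential system of Proposition 1.

***Step 2 (Linearization).*** For each (E)-constraint, compute an $(\alpha,\rho)$-net by Theorem 4.2, together with its polyhedron $P$. Replace the constraint by $\forall\mathbf v\in\Psi.\ y(z,\mathbf v)\in P$. Replace each (N)-constraint by $(\gamma(z),u(z))\in P_r$, written with one multiplier per generator.

***Step 3 (Applying Farkas' Lemma).*** Let $\Psi=\{\mathbf v:\mathbf M\mathbf v\le\mathbf g\}$. The inequality $\langle q',y(z,\mathbf v)\rangle\le t_{q'}$ holds throughout $\Psi$ if and only if some $\pi\ge0$ satisfies
$$\mathbf M^{\mathsf T}\pi=\sum_jq'_jA_j^{\mathsf T}z,\qquad\langle\mathbf g,\pi\rangle+\sum_jq'_j\langle f_j,z\rangle\le t_{q'}.$$
Make this replacement for every net point, each time with fresh multipliers.

***Step 4 (Optimization).*** Minimize $\langle c,z\rangle$ over the resulting linear program, which is feasible at $z=0$. Return the template of an optimal solution. If the program is unbounded, return a feasible ray along which the objective decreases.

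**Theorem 5.1** (Soundness). *Every returned template, including every template on a returned ray, is valid. If a ray is returned, then $\mathrm{vpf}=\beta=0$.*

*Proof.* By Lemmas 1 and 2, Step 2 only strengthens the constraints. Step 3 is an equivalence. Validity follows from Proposition 1. Along a returned ray, $\mathrm{val}(\theta)$ tends to $0$. ∎

**Theorem 5.2** (Main Theorem). *Consider an affine PTS with an affine invariant, of size $L$ and width $w$, whose sampling variables are finite or regular. Let $B\in\mathbb N$ and $k=\max(w,2)$. ExpNetSyn returns either a rational ray proving $\mathrm{vpf}=0$, or a valid rational template $\theta$.*

1. *The fine mode takes time $(1/\epsilon)^{O(w)}(L+B)^{O(1)}$, and a returned template satisfies $\mathrm{val}(\theta)\le\beta_B^{1-\epsilon}\le\beta_B+\epsilon$.*
2. *The coarse mode takes time $(L+B)^{O(1)}$, and a returned template satisfies $\mathrm{val}(\theta)\le\beta_B^{1/(60k^2)}$.*

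*If all sampling variables are finite, both statements hold with $B=0$ and $\beta_B=\beta$.*

*Proof.* Take any valid template that is admitted in the definition of $\beta_B$ and has value less than $1$. Extend it to a point $z^*\in F$ by Proposition 1. Let $z^\circ$ be given by Theorem 4.1, and put
$$z=(1-\delta)z^*+\delta z^\circ\in F.$$
By convexity, every non-rigid atom satisfies $E_a(z)\le1-\delta\rho_0=1-\rho$. We claim that $\alpha z$ satisfies the constraints of Step 2.

Consider an (E)-constraint and a point $\mathbf v\in V$. If the corresponding atom is rigid, then $y(z,\mathbf v)=0$. Otherwise $y(z,\mathbf v)\in K_\rho$. In both cases, Lemma 1 gives $y(\alpha z,\mathbf v)\in P$. Moreover, $z$ satisfies (2), and $P$ is convex and downward closed. Hence $y(\alpha z,\mathbf v)\in P$ for every $\mathbf v\in\Psi$.

Consider an (N)-constraint. If it is rigid, then $\gamma(z)=u(z)=0$, because $r$ is non-constant. Otherwise $\Lambda_r(\gamma(z))-u(z)\le\ln(1-\rho)\le-\rho$. Also $|\gamma(z)|\le\max(2^B,2^h)\le G$. In both cases, Lemma 2 gives $(\gamma(\alpha z),u(\alpha z))\in P_r$. This proves the claim.

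Since $\langle c,z^\circ\rangle\le0$, the optimum of the linear program is at most $\alpha(1-\delta)\langle c,z^*\rangle$. It is also at most $0$, which covers the case $\beta_B=1$. The linear program does not depend on $z^*$, so its optimum is at most $\alpha(1-\delta)\ln\beta_B$. The factor $\alpha(1-\delta)$ is at least $1-\epsilon$ in the fine mode and equals $1/(60k^2)$ in the coarse mode. The weighted AM–GM inequality gives $\beta_B^{1-\epsilon}\le(1-\epsilon)\beta_B+\epsilon$.

Finally, Step 1 produces $L^{O(1)}$ constraints. The numbers $\rho$ and $G$ have size polynomial in $L+B+\log(1/\epsilon)$. By Theorem 4.2 and Lemma 2, the linear program is constructed within the stated time bounds. Solving it changes only the constants in the exponents. ∎

**Remark 1** (The role of $B$). For continuous sampling, Theorem 5.2 is false with $\beta$ in place of $\beta_B$. Consider `x := r; assert(x < 1)`, with $r$ uniform on $[0,1]$ and the trivial invariant. With slope $a>0$ at the assertion, the best value is $(1-e^{-a})/a\ge1/(1+a)$. Thus $\beta=0$, but certifying $e^{-s}$ requires $a\ge e^s-1$. No ray of templates achieves this for all $s$.

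## 6 Lower Bounds for Sound Analyzers

One might hope to beat Theorem 5.2 by using other kinds of certificates. The following lower bounds also cover that possibility.

***Analyzers.*** An *analyzer* is a deterministic algorithm that receives an affine PTS with finite sampling variables and an affine invariant. It returns $s\in\mathbb Q\cup\{-\infty\}$ such that $\mathrm{vpf}\le e^s$. It is *$\alpha$-competitive* if always $e^s\le2\beta^\alpha$. The Exponential Time Hypothesis (ETH) [15] states that, for some $s_3>0$, 3-SAT on $n$ variables cannot be decided in time $2^{s_3n}n^{O(1)}$.

**Theorem 6.1** (Proof in Appendix B). *In the first two statements, $\epsilon$ is part of the input.*

1. *Unless $\mathrm P=\mathrm{NP}$, no $(1-\epsilon)$-competitive analyzer for width at most two runs in time polynomial in $L$ and $\log(1/\epsilon)$. In particular, no polynomial-time analyzer is $1$-competitive on this class.*
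2. *Under ETH, there is a constant $c_0>0$ such that, for every fixed $w\ge2$, no $(1-\epsilon)$-competitive analyzer for width at most $w$ runs in time $(1/\epsilon)^{c_0w}L^{O(1)}$.*
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time analyzer for unrestricted width is $\alpha$-competitive for a constant $\alpha\in(0,1]$.*

*Proof Sketch.* The program samples a Boolean point, checks that it lies in a polytope, and runs a random walk whose drift and variance depend on that point. If the variance is small relative to the drift throughout the polytope, a template certifies rapid decay. If it is large at one Boolean point, the true violation probability decays more slowly. Suitable polytopes encode 3-SAT and Label Cover. ∎

## 7 Related Works

***Probability Bounds for Programs.*** The closest work is [1]. We take from it the templates, their soundness, the canonical form of the constraints, and the decomposition (2). Compared with its algorithms, ours differs in three ways:

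- it does not enumerate vertices;
- it combines a running-time bound with a guarantee relative to the best template;
- it returns rational coefficients that satisfy the constraints exactly.

Later work gives sound and complete proof rules for quantitative properties [16, 17, 18], and lower bounds without almost-sure termination [19, 20]. Completeness there concerns the existence of certificates, whereas we study the cost of finding a near-optimal one. Tail bounds have also been automated for probabilistic recurrences [21] and, by algebraic methods, for runtime distributions [22]. We know of no earlier polynomial-time approximation guarantee for the templates of [1].

***Geometric Programming.*** Constraints of type (E) are robust geometric constraints with polyhedral uncertainty. Hsiung, Kim and Boyd [5] approximate such constraints by piecewise-linear ones and solve the resulting robust linear program. That outline, and the splitting of long sums into two-term constraints, appear in their work. Further approximations are given in [7, 8], and Chassein and Goerigk [6] prove co-NP-hardness of the general robust problem. The complexity of ordinary geometric programs is studied in [23, 24]. Our guarantee on the objective uses a property specific to templates, namely that the origin is always feasible. Separating the rigid atoms is an instance of facial reduction [9], and Theorem 4.1 adds a quantitative margin.

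***Convex Maximization over Polytopes.*** Matsui [10] proved NP-hardness for quadratic objectives in two linear forms. Our 3-SAT polytope follows his idea of combining geometric weights with linearized products, using the inequalities of McCormick [25]. Norm maximization over polytopes has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [12], but admits fixed-parameter approximation in the dimension [11]. Section 6 transfers hardness of this kind to arbitrary sound analyzers, using the classical Cramér–Lundberg martingale argument.

## 8 Conclusion and Future Work

For affine programs of bounded width with finite sampling, the best exponential template can be approximated in the exponent in fully polynomial time. The dependence of the running time on accuracy and width is optimal under ETH, up to a constant factor in the exponent. For unrestricted width, the best polynomial-time ratio remains open: it is $O(w^2)$, and is not constant unless $\mathrm P=\mathrm{NP}$. Another direction is a comparable guarantee for lower bounds, whose constraints are not convex.

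## A Proofs of Section 4

### A.1 Proof of Theorem 4.1

Divide the atoms into three groups:

- $\mathcal A_0$ contains those with $E_a=1$ throughout $F$. Evaluating at $0$ shows that they have $\mu_a=1$.
- $\mathcal A_1$ contains the other atoms with $\mu_a=1$.
- $\mathcal A_2$ contains those with $\mu_a<1$, and hence $\mu_a\le1-2^{-h}$.

Let $a\in\mathcal A_0$ and $z\in F$, and put $Y=\langle\xi_a,z\rangle$. Since $z/2\in F$, we have $\mathbb Ee^{Y/2}=\mathbb Ee^Y=1$. Thus $\mathbb E(e^{Y/2}-1)^2=0$, and $a$ is rigid.

***A direction of small size.*** Consider the linear system consisting of all inequalities (2) and
$$\langle c,z\rangle\le0,\qquad z\perp\mathrm{supp}\,\xi_a\ \ (a\in\mathcal A_0),\qquad\langle\mathbb E\xi_a,z\rangle\le-1\ \ (a\in\mathcal A_1).\tag{3}$$
We show that it has a solution. Every $z\in F$ satisfies (2) and the orthogonality conditions. For $a\in\mathcal A_1$ and $z\in F$, Jensen's inequality gives
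$$\langle\mathbb E\xi_a,z\rangle\le\ln E_a(z)\le0,$$
and the last inequality is strict for some $z_a\in F$. Add up these finitely many $z_a$, and add a sufficiently large multiple of a point of $F$ with negative objective. A positive multiple of the result solves the system.

The system has at most $h$ unknowns and can be written with inequalities of size $O(h)$. By Theorem 2.1, it has a solution $z^1$ of size $O(h^3)$. We can therefore fix $M=2^{O(h^3)}$, depending only on $h$, such that $M\ge2^h\max(1,\|z^1\|_\infty)$.

***A short step.*** Put $t=1/(4M^2)$ and $z^\circ=tz^1$. For an atom $a$, let $Y=\langle\xi_a,z^1\rangle$. Then $\mathbb Ee^{|Y|/M}\le2$.

If $a\in\mathcal A_0$, then $E_a(z^\circ)=1$ by (3).

If $a\in\mathcal A_1$, the exponential series and $tM\le1$ give $e^{tY}\le1+tY+t^2M^2e^{|Y|/M}$. Hence
$$E_a(z^\circ)\le1-t+2t^2M^2=1-\frac1{8M^2}.$$

If $a\in\mathcal A_2$, Jensen's inequality gives $\mathbb Ee^{tY}\le2^{tM}\le1+tM$. Hence
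$$E_a(z^\circ)\le\Big(1-\frac1M\Big)\Big(1+\frac1{4M}\Big)\le1-\frac3{4M}.$$

The point $z^\circ$ also satisfies (2), so it lies in $F$. It has $\langle c,z^\circ\rangle\le0$ and $\|z^\circ\|_\infty\le1$. The theorem follows with $\rho_0=1/(8M^2)$. ∎

### A.2 Proof of Theorem 4.2

***Scales.*** Let $S_i=2^i\rho/(30m^2)$ for $i=0,1,\dots$, up to the first value exceeding $1/\min_jp_j$. There are $O(s)$ scales. A probability vector $q$ has $H(q)\le\ln(1/\min_jp_j)$, so it has a least scale $S\ge H(q)$. This scale satisfies
$$H(q)\le S\le\max\big(\rho/(30m^2),\,2H(q)\big).\tag{4}$$
Each net will be a union, over all scales, of the sets constructed below.

***Grids.*** Given a rational unit $\sigma>0$, define points $x_{j,n}$ for $n\in\mathbb Z$ as follows. Put $x_{j,0}=p_j$. If $n<0$ and $(|n|+1)\sigma\ge p_j$, put $x_{j,n}=0$. In all other cases choose a rational $x_{j,n}\ge0$, above $p_j$ if $n>0$ and below $p_j$ if $n<0$, with
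$$|n|\sigma\le\phi_j(x_{j,n})\le(|n|+1)\sigma.\tag{5}$$
The upper bound in (5) holds in every case.

These points are found by bisection, in time polynomial in $s$ and the size of $(n,\sigma)$. Indeed, $\phi_j(x)\ge x$ for $x\ge8$, so the search is confined to $[0,X]$ with $X=8+(|n|+1)\sigma$. Since $\phi_j'(x)=\ln(x/p_j)$, the function $\phi_j$ varies by at most $2\sqrt\eta+\eta\ln(X/p_j)$ on any subinterval of length $\eta$.

***The fine net.*** At scale $S$, let $\sigma=\delta S/(4m)$ and $J=5m/\delta$. Include all points $(x_{1,n_1},\dots,x_{m,n_m})$ with $\sum_j|n_j|\le J$. Their number is at most
$$2^m\binom{J+m}{m}\le\big(2e(5/\delta+1)\big)^m\le(33/\delta)^m.$$

Let $q$ have scale $S$, and put $n_j=\lfloor\phi_j(q_j)/\sigma\rfloor$. Consider the grid points on the same side of $p_j$ as $q_j$. By (5) and monotonicity, $q_j$ lies between those whose indices have absolute values $\max(n_j-1,0)$ and $n_j+1$. This remains true if the latter point is $0$. At both points, $\phi_j$ is at most $\phi_j(q_j)+2\sigma$.

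Thus $q$ lies in a box whose corners have indices of total absolute value at most $S/\sigma+m\le J$. All these corners belong to the net. By (4), each corner $q'$ satisfies
$$H(q')\le H(q)+\delta S/2\le(1+\delta)H(q)+\rho/2.$$
Since $(1-\delta)(1+\delta)\le1$, this proves the first statement.

***The coarse net.*** At scale $S$, let $\sigma=S$, $l_j=x_{j,-1}$ and $u_j=x_{j,2}$. Include the point $l$ and the $m$ points obtained from $l$ by increasing one coordinate $j$ by $m(u_j-l_j)$. The convex hull of these $m+1$ points contains the box $[l,u]$. By (5), this box contains every $q$ with $H(q)\le S$.

It remains to bound $H$ at these points. Since $\phi_j''(x)=1/x$,
$$\phi_j(p_j\pm t)=\int_0^t\frac{t-x}{p_j\pm x}\,dx.$$
It follows that $\phi_j(p_j+t)\le\phi_j(p_j-t)$ for $0\le t\le p_j$. It also follows that $\phi_j(p_j+\lambda t)\le\lambda^2\phi_j(p_j+t)$ for $\lambda\ge1$ and $t\ge0$.

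We have $\phi_j(l_j)\le2S\le\phi_j(u_j)\le3S$, so the first inequality gives $p_j-l_j\le u_j-p_j$. Hence
$$p_j\le l_j+m(u_j-l_j)\le p_j+2m(u_j-p_j).$$
By the second inequality, $\phi_j$ is at most $12m^2S$ at the increased coordinate.

If $q$ has scale $S$, then also $1-\sum_jp_j\le H(q)\le S$. By (4), each of the $m+1$ points $q'$ therefore satisfies
$$H(q')\le S+2mS+12m^2S\le15m^2S\le\max\big(\rho/2,\,30m^2H(q)\big).$$
This proves the second statement. ∎

### A.3 Proof of Lemma 2

Let $\gamma_0=2^{-L}\rho/3$ and $\gamma_i=\gamma_0\alpha^{-i}$, up to the first value exceeding $G$. For each $x=\pm\gamma_i$, compute a rational $\lambda(x)\in[\Lambda_r(x),\Lambda_r(x)+\alpha\rho/3]$. Let $P_r$ be the convex hull of $0$ and the points $(x,\lambda(x))$, plus the ray in direction $(0,1)$.

There are $O((L+\log(G/\rho))/(1-\alpha))$ points, which gives the time bound. Since $\Lambda_r$ is convex and $\Lambda_r(0)=0$, the set $P_r$ lies in the epigraph of $\Lambda_r$.

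Now let $|\gamma|\le G$ and $\Lambda_r(\gamma)\le u-\rho$. By symmetry of the construction, assume $\gamma\ge0$. It suffices to find a point of $P_r$ with abscissa $\alpha\gamma$ and height at most $\alpha u$.

Suppose first that $\gamma\ge\gamma_0$. Take the largest $\gamma_i\le\gamma$, and put $t=\alpha\gamma/\gamma_i\le1$. Convexity gives $\Lambda_r(\gamma_i)\le(\gamma_i/\gamma)\Lambda_r(\gamma)$. The point $t\cdot(\gamma_i,\lambda(\gamma_i))$ therefore has height at most $\alpha\Lambda_r(\gamma)+\alpha\rho/3\le\alpha u$.

Suppose instead that $\gamma<\gamma_0$. For $|x|\le\gamma_0$, Jensen's inequality and regularity give
$$|\Lambda_r(x)|\le\ln\mathbb Ee^{|xr|}\le2^L|x|\le\rho/3.$$
Thus $\lambda(\gamma_0)\le2\rho/3\le u$. With $t=\alpha\gamma/\gamma_0\le\alpha$, the point $t\cdot(\gamma_0,\lambda(\gamma_0))$ has height at most $2\alpha\rho/3\le\alpha u$. ∎

## B Proofs of Section 6

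### B.1 From Polytopes to Programs

**Lemma 3.** *Let $\Psi\subseteq[0,1]^m$ be given by rational inequalities. Let $X_1,\dots,X_d,W$ be rational affine functions with $|X_i|\le1$ and $0<W\le1$ on $\Psi$, and put $Y=\frac1d\sum_iX_i^2$. Let $g>1$ and $\alpha\in(1/g,1]$ be rational. In polynomial time one can construct an affine PTS of width at most $2d$, with finite sampling and the trivial invariant, and a rational $s_0$, such that:*

- *if $gY\le W$ throughout $\Psi$, then $\beta^\alpha\le e^{s_0}$;*
- *if $Y(u)\ge W(u)$ for some $u\in\Psi\cap\{0,1\}^m$, then $\mathrm{vpf}>e^{s_0+1}$.*

Consequently, comparing the output of an $\alpha$-competitive analyzer with $s_0+1$ distinguishes the two cases.

*Proof.* Put $\eta=\min(1,(\alpha g-1)/7)$, so that $(1+\eta)^3\le\alpha g$. Define
$$\kappa=\frac{\eta}{4g},\quad\lambda=\frac{2\kappa g}{1+\eta},\quad\lambda'=2\kappa(1+\eta),\quad T=\Big\lceil\frac{m+2}{2\kappa\eta}\Big\rceil,\quad s_0=-\alpha\lambda T.$$
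Then $\lambda,\lambda'\le\eta\le1$ and $\alpha\lambda-\lambda'\ge2\kappa\eta$.

The program first samples $u$ uniformly from $\{0,1\}^m$, using $m$ sampling variables, and sets $x:=0$. It then moves to a location $\ell$ with the following behavior.

- If $u\notin\Psi$, it terminates. This guard is split according to the first violated inequality.
- If $u\in\Psi$ and $x\ge T$, it fails.
- Otherwise it chooses $i$ and a sign uniformly, adds $\Delta=\pm X_i(u)-\kappa W(u)$ to $x$, and returns to $\ell$.

In the first case, we use $\cosh t\le1+\frac{t^2}2(1+t^2)$ for $|t|\le1$. Since $\frac\lambda2(1+\lambda^2)\le\kappa g$, every $u\in\Psi$ satisfies
$$\mathbb Ee^{\lambda\Delta}\le\exp\Big(-\lambda\kappa W+\tfrac{\lambda^2}2(1+\lambda^2)Y\Big)\le\exp\big(\lambda\kappa(gY-W)\big)\le1.$$
So the template equal to $e^{\lambda(x-T)}$ at $\ell$ and to $e^{-\lambda T}$ at $\ell_{\rm init}$ is valid. Hence $\beta^\alpha\le e^{s_0}$.

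In the second case, condition on sampling the given point $u$. Put $t=\lambda'\kappa W(u)\le\eta$. Then
$$\mathbb Ee^{\lambda'\Delta}\ge e^{-t}\big(1+\lambda'^2Y(u)/2\big)\ge e^{-t}(1+t+t^2)\ge1.$$
Thus $e^{\lambda'x}$, stopped when $x\ge T$, is a submartingale that starts at $1$ and is bounded by $e^{\lambda'(T+1)}$. The walk has negative drift, so $x\to-\infty$ almost surely on the event that it never stops. By bounded convergence, it stops with probability at least $e^{-\lambda'(T+1)}$. Therefore
$$\ln\mathrm{vpf}\ge-m\ln2-\lambda'(T+1)\ge s_0+2\kappa\eta T-1-m\ln2>s_0+1.\qquad∎$$

### B.2 Proof of Theorem 6.1

***Encoding 3-SAT.*** Take a 3-CNF formula on $n$ variables. After padding, split the variables into $d$ blocks of length $b=\lceil n/d\rceil$. Relax each variable to $[0,1]$, and require the literals of each clause to sum to at least $1$. For each block $x_1,\dots,x_b$ and each pair $s<t$, add a variable $x_{st}$ with
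$$\max(0,x_s+x_t-1)\le x_{st}\le\min(x_s,x_t).$$
This defines $\Psi$. For block $i$, put $Z_i=\sum_s9^{-s}x_s$ and
$$X_i=\tfrac12+Z_i,\qquad W_i=\tfrac14+Z_i+\sum_s81^{-s}x_s+2\sum_{s<t}9^{-s-t}x_{st}.$$
Let $W=\frac1d\sum_iW_i$. On $\Psi$ we have $|X_i|\le1$ and $\frac14\le W\le1$. A satisfying assignment gives a Boolean point of $\Psi$ with $x_{st}=x_sx_t$, and hence with $Y=W$.

At any point of $\Psi$,
$$x_{st}-x_sx_t\ge-\min(x_s,1-x_s)\ge-2x_s(1-x_s).$$
Since $\sum_{t>s}9^{s-t}\le\frac18$, it follows that
$$W_i-X_i^2=\sum_s81^{-s}x_s(1-x_s)+2\sum_{s<t}9^{-s-t}(x_{st}-x_sx_t)\ge\frac12\sum_s81^{-s}x_s(1-x_s).$$

Suppose the formula is unsatisfiable. Then at every point of $\Psi$, some formula variable lies in $[\frac13,\frac23]$, since otherwise rounding would satisfy every clause. Hence $W-Y\ge\zeta:=81^{-b}/(9d)$. As $Y\le1$, we get $(1+\zeta)Y\le W$ throughout $\Psi$.

Apply Lemma 3 with $g=1+\zeta$ and $\alpha=1-\epsilon$, where $\epsilon=\zeta/4$. One call to a $(1-\epsilon)$-competitive analyzer then decides satisfiability. The program has polynomial size and width at most $2d$, and $1/\epsilon=36d\cdot81^b$.

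***Statement 1.*** Take $d=1$. The width is at most two and $\log(1/\epsilon)=O(n)$, so the call would take polynomial time.

***Statement 2.*** Take $d=\lfloor w/2\rfloor\ge w/3$. For fixed $w$, we have $(1/\epsilon)^{c_0w}=O(81^{3c_0n})$. Choosing $c_0$ with $81^{3c_0}\le2^{s_3}$ contradicts ETH.

***Statement 3.*** We use the hardness of Label Cover [13, 14]. An instance is a bipartite graph with a non-empty edge set $E$ and, for each edge, a non-empty set of accepted pairs of labels. For every constant $\nu\in(0,1)$, there is a finite label set for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most $\nu|E|$ edges.

By decreasing $\alpha$, we may assume it is rational. Put $\nu=\alpha/2$. For each vertex $v$, introduce variables $x_{v,a}\ge0$, indexed by labels, with $\sum_ax_{v,a}=1$. For each edge $(v,v')$ and each accepted pair $(a,a')$, introduce a variable $X_i$ with
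$$0\le X_i\le\min(x_{v,a},x_{v',a'}).$$
This defines $\Psi$. Let $d$ be the number of the variables $X_i$, and let $W$ be the constant $|E|/d\le1$.

A labeling that satisfies all edges gives a Boolean point with $Y=W$. At an arbitrary point of $\Psi$ we have $X_i^2\le x_{v,a}x_{v',a'}$. So $\sum_iX_i^2$ is at most the expected number of edges satisfied when each vertex $v$ independently draws its label from $x_{v,\cdot}$. In the second case of Label Cover, this gives $Y\le\nu W$ throughout $\Psi$. By Lemma 3 with $g=1/\nu$, a polynomial-time $\alpha$-competitive analyzer would distinguish the two cases. ∎
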